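\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Adding Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-free online learners can be combined by adding their iterates, an operation that plays the role of the union bound. For Gaussian processes, a union bound over one-dimensional projections is always sharp up to a constant. We determine what happens in online linear optimization. For all symmetric convex bodies of comparators and gradients in $\R^d$, we show that the best guarantee of a sum of one-dimensional parameter-free learners is given, within a factor $O(\sqrt{\log\log d})$, by the cost of encoding the comparator without bias. For $n\times n$ gradients of bounded spectral norm this guarantee is $\Theta(n^{1/4}\sqrt T)$, although regret $O(\sqrt{T\log n})$ is achievable. In every geometry, adding iterates loses at most $O(d^{1/4})$ against the minimax regret, and a random codebook shows that the exponent is exact. The same exponent is unavoidable when we combine the guarantees of Euclidean, $p$-norm and Schatten-norm algorithms under arbitrary linear maps. Our argument also shows that no union bound over scalar martingale inequalities in fixed directions can prove the matrix Azuma inequality.
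\end{abstract}

\section{Online Linear Optimization}\label{sec:intro}

In online linear optimization, a learner chooses $w_t\in\R^d$ in round $t$ and then observes a gradient $g_t$ from a known set $G$. After $T$ rounds it is compared with every point $u$ of a set $W$ through the regret
\[
R_T(u)=\sum_{t=1}^T\ip{g_t}{w_t-u}.
\]
Cutkosky \cite{cutkosky19} observed that if we run several learners, with regrets $R^1_T,R^2_T,\dots$, and play the sum of their predictions, then
\begin{equation}\label{eqn:add}
R_T(u)\le \inf_{u_1+u_2+\dots=u}\ \sum_i R^i_T(u_i).
\end{equation}
When the learners are parameter-free, meaning that $R^i_T(0)\le\epsilon_i$, an unused learner costs only $\epsilon_i$. He interpreted this as the online counterpart of the union bound, through the correspondence between regret and concentration in \cite{rs17}. Many algorithms are sums of this kind in which every summand is one-dimensional. Examples include per-coordinate methods and multi-scale experts before projection \cite{co18}, learners built from a dictionary \cite{zcp23}, and all mixtures of constant bets.

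We ask whether this construction is universal: given $W$ and $G$, can we always choose directions and budgets $\epsilon_i$ so that a sum of one-dimensional learners has nearly minimax regret? There is good reason to hope so. Mirror descent is universal in this sense \cite{sst11}. More to the point, the union bound is universal for Gaussian processes. By Talagrand's theorem \cite{talagrand87}, for every centered Gaussian vector $\gamma$ the set $W$ lies in the closed convex hull of vectors $\pm\theta_i$ such that $\ip{\theta_i}{\gamma}$ has standard deviation $O(\E\sup_{u\in W}\ip u\gamma/\sqrt{\log(i+1)})$. An online version would reduce every geometry to coin betting \cite{op16}.

We show that there is no such version, and we measure the failure in every geometry. Let $\Opt_T$ be the minimax regret, and let $\Add_T$ be the smallest value of worst-case regret plus $\sum_i\epsilon_i$ over sums of one-dimensional learners. We allow any number of learners, and each may use the entire history in any way. We define a quantity $\kappa$, which measures how well points of $W$ can be compressed into unbiased estimates, and prove that for large $T$
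\[
\frac{\kappa\sqrt T}{\sqrt{\log\log d}}\ \lesssim\ \Add_T\ \lesssim\ \kappa\sqrt T\ \lesssim\ d^{1/4}\,\Opt_T .
\]
There are geometries with $\Add_T\gtrsim(d/\log d)^{1/4}\,\Opt_T$, so the worst-case price of adding iterates is $\tilde\Theta(d^{1/4})$. A polynomial gap already appears in a standard problem. For $n\times n$ comparators of bounded nuclear norm and gradients of bounded spectral norm, $\Add_T=\Theta(n^{1/4}\sqrt T)$ while $\Opt_T=O(\sqrt{T\log n})$.

The plan is as follows. We first turn codes into algorithms (Section \ref{sec:codes}). We then construct one adversary that controls all one-dimensional learners at the same time, and deduce that codes are essentially the only source of good sums (Section \ref{sec:adversary}). We apply these tools to matrices (Section \ref{sec:matrices}) and to the worst case over all geometries (Section \ref{sec:worst}). Last, we show that admitting the standard high-dimensional guarantees as summands does not improve the worst-case exponent (Section \ref{sec:beyond}).

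\subsection{Definitions and Notation}
A \emph{geometry} is a pair $W,G\subset\R^d$ of compact, convex, origin-symmetric sets with nonempty interior. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ for the Schatten $p$-norm. We set
\[
\|x\|=\max_{u\in W}\ip ux,\qquad \sigma=\max_{g\in G}\|g\|,\qquad S_t=-\sum_{s\le t}g_s .
\]
Algorithms are deterministic, know $T$, and may predict anywhere in $\R^d$. Predictions can be forced into $W$ at the cost of a factor $2$ \cite{co18}. The \emph{worst-case regret} is the supremum of $R_T(u)$ over $u\in W$ and $g_1,\dots,g_T\in G$. It is nonnegative, and $\Opt_T$ is its infimum over all algorithms.

A \emph{line learner} has a direction $\theta_i\neq0$ and a budget $\epsilon_i>0$. It predicts $y_{t,i}\theta_i$, where $y_{t,i}\in\R$ is an arbitrary function of $g_1,\dots,g_{t-1}$, and it guarantees $R^i_T(0)\le\epsilon_i$. Equivalently, its wealth $X_{t,i}=\epsilon_i-\sum_{s\le t}y_{s,i}\ip{\theta_i}{g_s}$ always satisfies $X_{T,i}\ge0$. An \emph{additive algorithm} plays the sum of finitely many line learners. With $\epsilon=\sum_i\epsilon_i$ and $X_T=\sum_iX_{T,i}$, it satisfies
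\begin{equation}\label{eqn:wealth}
\max_{u\in W}R_T(u)=\epsilon-X_T+\|S_T\|.
\end{equation}
Its \emph{cost} is $\epsilon$ plus its worst-case regret, and $\Add_T$ is the infimum of the cost. The term $\epsilon$ appears whenever parameter-free bounds are inserted in (\ref{eqn:add}). It has to be charged, since with unlimited budgets every algorithm with bounded predictions is a sum of $d$ line learners.

Let $\V$ be the convex hull of $\{gg^\top:g\in G\}$. Every element of $\V$ is the covariance of a symmetric, finitely supported distribution on $G$. A \emph{design} is an invertible $V_0\in\V$ with $g^\top V_0^{-1}g\le d$ for all $g\in G$. One always exists \cite{kw60}. Given a design, we put $\V_0=\{(V_0+V)/2:V\in\V\}\subset\V$, so that $V_0/2\preceq V\preceq dV_0$ for $V\in\V_0$.

The letters $c,C$ denote positive absolute constants that may change from line to line. ``For large $T$'' means for all $T$ beyond a threshold that may depend on the geometry, and on the code if one is given. We use the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

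\section{Algorithms from Codes}\label{sec:codes}

To use (\ref{eqn:add}) well we must write each comparator as an average of available directions. These directions should have received a fair share of the budget, and they should see small gradients. The following definition records both requirements.

For $k\ge1$, a \emph{$(k,s)$-code} consists of a prior distribution $\pi$ on $\R^d$ and, for each $u\in W$, a distribution $\rho_u$ such that
\[
\E_{\rho_u}[\theta]=u,\qquad \KL(\rho_u\|\pi)\le k,\qquad \E_{\rho_u}\ip\theta g^2\le s^2\quad\text{for all }g\in G .
\]
We define $\kappa=\inf s\sqrt k$, the infimum being over all codes. Note that $\kappa\ge\sigma>0$. Informally, a sender who knows $u$ transmits about $k$ bits, and a receiver who knows $g$ forms an unbiased estimate of $\ip ug$ with second moment at most $s^2$. The definition involves no sequential game.

Given a code, we start one constant bettor at each point of the prior.

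\begin{algorithm}
\caption{Betting on a Code}\label{alg:code}
\begin{algorithmic}
\STATE {\bfseries Input:} Finitely supported prior $\pi$, rate $\eta>0$.
\STATE Set $X_0(\theta)=2\pi(\theta)/\eta$ for each $\theta$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Play $w_t=\sum_\theta \eta X_{t-1}(\theta)\,\theta$ and observe $g_t$.
\STATE Set $X_t(\theta)=X_{t-1}(\theta)(1-\eta\ip\theta{g_t})$ for each $\theta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:code}
If a $(k,s)$-code exists, then $\Add_T\le12s\sqrt{kT}$ for large $T$.
\end{Theorem}
\begin{proof}
We first make the prior finite. Since $G$ has nonempty interior, $M=\sup_u\E_{\rho_u}|\theta|^2$ is finite. Let $\phi$ send $\theta$ to $0$ if $|\theta|>r$, and otherwise to a nearest point of a finite $(1/r)$-net of the ball of radius $r$. Then
\[
\E_{\rho_u}|\phi(\theta)-\theta|\le (M+1)/r,\qquad \big(\E_{\rho_u}\ip{\phi(\theta)}g^2\big)^{1/2}\le s+|g|/r .
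\]
Fix a large $r$ and replace $\pi$ and $\rho_u$ by their images under $\phi$. The divergences do not increase, the second moments are at most $4s^2$, and $\E_{\rho_u}[\theta]-u\in W/2$.

Run Algorithm \ref{alg:code} with $\eta=\sqrt{k/T}/s$. For large $T$ we have $\eta|\ip\theta g|\le1/2$ for all $g\in G$ and all atoms $\theta$. Each bettor is then a line learner (an atom at $0$ is a learner that never bets), and the total budget is $2/\eta$. Choose $u\in W$ with $\ip u{S_T}=\|S_T\|$. The Donsker--Varadhan formula $\log\E_\pi e^f=\max_\rho\{\E_\rho f-\KL(\rho\|\pi)\}$ gives
\[
\log\frac{\eta X_T}2\ge\E_{\rho_u}\Big[\eta\ip\theta{S_T}-\eta^2\sum_{t=1}^T\ip\theta{g_t}^2\Big]-k\ge\frac\eta2\|S_T\|-5k .
\]
Since $y\ge1+\log y$, we get $X_T\ge2/\eta+\|S_T\|-10k/\eta$. By (\ref{eqn:wealth}) the regret is at most $10k/\eta$, so the cost is at most $12k/\eta$.
\end{proof}

This calculation is the familiar PAC-Bayesian argument \cite{seldin12,cg17}, written as an algorithm. What is new is its converse, to which we now turn.

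\section{A Mean-Reverting Adversary}\label{sec:adversary}

An adversary wants to make $\|S_T\|$ large while no line learner becomes rich. A natural attempt is to hide a drift $x$ in noise of covariance $V$. Along the direction $\theta_i$, the squared signal-to-noise ratio is then
\[
\zeta_i=\frac{\ip{\theta_i}x^2}{\theta_i^\top V\theta_i},
\]
and we would like to say that learner $i$ can multiply its budget by at most $e^{O(\zeta_i)}$. With a constant drift this is false in expectation, because a learner can win an enormous amount on a rare event. With many learners, rare events cannot be ignored.

The remedy is to pull the process toward its target at a constant rate. This pull commutes with every projection, so along each line we see an autonomous one-dimensional process. The likelihood ratio of that process against a martingale turns out to be \emph{bounded}, on a single event that works for all lines.

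\begin{Theorem}\label{thm:adversary}
Let $V\in\V_0$, $x\in\R^d$ and $T\ge Cd^2(d+x^\top V^{-1}x)^2$. For every additive algorithm there are $g_1,\dots,g_T\in G$ with
\[
\|S_T\|\ge\tfrac14\|x\|\sqrt T\qquad\text{and}\qquad X_T\le60\sum_i\epsilon_ie^{\zeta_i}.
\]
In particular, if $\sum_i\epsilon_ie^{\zeta_i}\le3\epsilon$, then the cost of the algorithm is at least $\|x\|\sqrt T/720$.
\end{Theorem}

Only the directions and budgets enter this statement. It holds even if the learners are told $x$ and $V$ after their directions and budgets have been fixed.

\begin{proof}
Change coordinates so that $V=I$, and rescale so that $|\theta_i|=1$. Let $\xi_1,\dots,\xi_T$ be i.i.d., symmetric and finitely supported in $G$, with covariance $I$. Then $|\xi_t|^2\le2d$. Also $G$ contains the Euclidean unit ball, since $\max_{g\in G}\ip\theta g^2\ge\E\ip\theta{\xi_1}^2=|\theta|^2$ for every $\theta$.

Set $\alpha=1-1/T$ and $r=|x|+12\sqrt d$, and define
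\[
Y_0=-x,\qquad Y_t=\alpha Y_{t-1}+\xi_t/\sqrt T .
\]
Let $\nu$ be the first time that $|Y_t|>r$, or $T$ if there is none. The adversary plays
\[
g_t=-\frac{\sqrt T}2(Y_t-Y_{t-1})=\frac12\Big(\frac{Y_{t-1}}{\sqrt T}-\xi_t\Big)\quad\text{for }t\le\nu,
\]
and $g_t=0$ afterwards. Our assumption gives $T\ge64d^2r^4$. In particular $r\le\sqrt T$, so $g_t\in G$.

Fix a learner $i$, and write $\beta_t=\ip{\theta_i}{Y_t}$ and $z_t=\ip{\theta_i}{\xi_t}/\sqrt T$. Thus $\beta_0^2=\zeta_i$ and $\beta_t-\beta_{t-1}=z_t-\beta_{t-1}/T$. Define
\[
D_{t,i}=\prod_{s\le\min(t,\nu)}(1+\beta_{s-1}z_s).
\]
In each factor $|\beta_{s-1}z_s|\le r\sqrt{2d/T}\le1/2$. Given the past, $z_t$ has mean $0$ and variance $1/T$, so
\[
\E_{t-1}[1+\beta_{t-1}z_t]=1,\qquad \E_{t-1}\big[(1+\beta_{t-1}z_t)(\beta_t-\beta_{t-1})\big]=0 .
\]
For $t\le\nu$ the increment of $X_{t,i}$ is a predictable multiple of $\beta_t-\beta_{t-1}$. Hence $X_{t,i}D_{t,i}$ is a martingale, and
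\begin{equation}\label{eqn:deflate}
\E[X_{T,i}D_{T,i}]=\epsilon_i .
\end{equation}

Next we bound $D_{T,i}$ from below. All sums in this paragraph run over $t\le\nu$. Squaring $\beta_t=\alpha\beta_{t-1}+z_t$ and summing gives
\[
2\alpha\sum\beta_{t-1}z_t=\beta_\nu^2-\beta_0^2+(1-\alpha^2)\sum\beta_{t-1}^2-\sum z_t^2 .
\]
Because $2\alpha\ge1$ and $1-\alpha^2\ge2\alpha/T$, it follows that $\sum\beta_{t-1}z_t\ge\frac1T\sum\beta_{t-1}^2-\zeta_i-\sum z_t^2$. Therefore
\[
\log D_{T,i}\ge\sum\beta_{t-1}z_t-\sum\beta_{t-1}^2z_t^2\ge-\zeta_i-1-\sum(1+\beta_{t-1}^2)\Big(z_t^2-\frac1T\Big).
\]
The last sum is the inner product of the unit tensor $\theta_i^{\otimes4}$ with
\[
M=\frac1T\sum(I+Y_{t-1}Y_{t-1}^\top)\otimes(\xi_t\xi_t^\top-I),
\]
which does not depend on $i$. So $|M|\le1$ implies $D_{T,i}\ge e^{-\zeta_i-2}$ for all $i$ at once.

Write $Y_t=\alpha^t(H_t-x)$, where $H_t=\sum_{s\le t}\alpha^{-s}\xi_s/\sqrt T$, and choose $u\in W$ with $\ip ux=\|x\|$. Consider four events.
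\begin{enumerate}
\item $|M|\le1$. The summands of $M$ are martingale differences, so $\E|M|^2\le(2r^2)^2\,\E|\xi_1|^4/T\le8d^2r^4/T$. The event fails with probability at most $1/8$.
\item $\max_t|H_t|\le12\sqrt d$, which forces $\nu=T$. Since $\alpha^{-T}\le4$, we have $\E|H_T|^2\le16d$. By Doob's maximal inequality the event fails with probability at most $1/9$.
\item $\ip u{H_T}\ge0$. By symmetry this fails with probability at most $1/2$.
\item $\sum_iX_{T,i}D_{T,i}e^{\zeta_i}\le8\sum_i\epsilon_ie^{\zeta_i}$. Every term is nonnegative, so by (\ref{eqn:deflate}) and Markov's inequality this fails with probability at most $1/8$.
\end{enumerate}
Some outcome lies in all four events. There, the first and fourth give $X_T\le8e^2\sum_i\epsilon_ie^{\zeta_i}$, and $8e^2<60$. The second and third give
\[
\|S_T\|\ge\frac{\sqrt T}2\ip u{Y_T+x}\ge\frac{\sqrt T}2(1-\alpha^T)\|x\|\ge\frac{\sqrt T}4\|x\| .
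\]
Finally, if $X_T\le180\epsilon$, then by (\ref{eqn:wealth}) the worst-case regret plus $180\epsilon$ is at least $\|x\|\sqrt T/4$. This proves the last claim.
\end{proof}

Theorem \ref{thm:adversary} says that a good additive algorithm must, for every large $x$ and every $V$, put enough budget on directions with a high signal-to-noise ratio. By convex duality this is the same as possessing a code.

\begin{Theorem}\label{thm:char}
In every geometry, for large $T$,
\[
\frac{c\,\kappa\sqrt T}{\sqrt{\log\log(16d)}}\le\Add_T\le13\,\kappa\sqrt T .
\]
\end{Theorem}

The proof is in Appendix \ref{app:char}. Thus arbitrary line learners that see the whole history improve on the constant bets of Algorithm \ref{alg:code} by a factor of at most $O(\sqrt{\log\log d})$. This factor pays for guessing the size of each bet among $O(\log d)$ scales.

\section{Matrices}\label{sec:matrices}

For vector $p$-norms, the $p$-norm guarantee is matched up to logarithms by running one learner per coordinate. We now show that for matrices no choice of ``coordinates'' works, however overcomplete. The adversary drifts along a random rank-one matrix $v$ and uses two kinds of noise. Isotropic noise hides the drift from directions that are weakly correlated with $v$, and noise along $v$ limits the gain of the few strongly correlated ones.

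\begin{Theorem}\label{thm:matrix}
Let $n\ge2$, $p\in[1,2]$ and $1/p+1/q=1$. Let $W$ and $G$ be the unit balls of $\|\cdot\|_p$ and $\|\cdot\|_q$ in $\R^{n\times n}$. For $T\ge Cn^8$,
\[
\Add_T\ge c\,n^{\frac14-\frac1{2q}}\sqrt T .
\]
If $p=1$, then also $\Add_T\le24\,n^{1/4}\sqrt T$ for large $T$.
\end{Theorem}

Mirror descent gives $\Opt_T\le C\sqrt{T\min(q,\log n)}$ here \cite{kst12}, so the gap is polynomial for every fixed $p<2$.

\begin{proof}
We treat matrices as vectors of dimension $d=n^2$. A uniformly random signed permutation matrix, multiplied by $n^{-1/q}$, lies in $G$ and has covariance $V_0=n^{-1-2/q}I$. This is a design because $|g|^2\le n^{1-2/q}$ on $G$.

Let $a,a'$ be independent uniform vectors in $\{\pm1\}^n$, and let $v=a{a'}^\top/n$. Then $v\in G$ and $\|v\|=1$. Take $V=(V_0+v\otimes v)/2$ and $x=\lambda v$, with $\lambda^2=\frac12n^{1/2-1/q}$. We have $x^\top V^{-1}x\le2\lambda^2\le d$, so the condition on $T$ in Theorem \ref{thm:adversary} holds. Normalize $|\theta_i|=1$. The AM--GM inequality in the denominator of $\zeta_i$ gives
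\[
\zeta_i\le\lambda^2n^{1/2+1/q}\,|\ip{\theta_i}v|=\tfrac12|a^\top\theta_ia'| .
\]
Since $\cosh y\le e^{y^2/2}$, replacing $a$ and then $a'$ by standard Gaussian vectors can only increase the moment generating function of $a^\top\theta_ia'$. If $s_1,\dots,s_n$ are the singular values of $\theta_i$, then $\sum_js_j^2=1$ and
\[
\E e^{\zeta_i}\le2\prod_j(1-s_j^2/4)^{-1/2}\le2\,(3/4)^{-1/2}<3 .
\]
So some $v$ has $\sum_i\epsilon_ie^{\zeta_i}\le3\epsilon$, and the cost is at least $\lambda\sqrt T/720$.

For the upper bound, let $h=n^{-1/4}$ and let $\gamma,\gamma'$ be independent standard Gaussian vectors. For Euclidean unit vectors $a,a'$, encode $a{a'}^\top$ by $\theta=(a+h\gamma)(a'+h\gamma')^\top$, and let $\pi$ be the law of $h^2\gamma{\gamma'}^\top$. The encoding is unbiased, its divergence is at most $h^{-2}=\sqrt n$, and for $g\in G$
\[
\E\ip\theta g^2=(a^\top ga')^2+h^2|ga'|^2+h^2|g^\top a|^2+h^4|g|^2\le4 .
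\]
All three conditions survive mixing, so we have a $(\sqrt n,2)$-code for $W$. Now apply Theorem \ref{thm:code}.
\end{proof}

The Gaussian encoding above is due to Catoni and Giulini \cite{cg17}, who used it to estimate the mean of a random matrix. Since $\kappa=\Theta(n^{1/4})$, no other code improves its worst-case dependence on $n$. The value $\kappa^2=\Theta(\sqrt n)$ has a precedent in communication complexity: it is the classical one-way cost of the vector-in-subspace problem \cite{raz99,gkkrw07,gs19}, for which $O(\log n)$ qubits suffice. Those results concern protocols, and it is Theorem \ref{thm:adversary} that lets us bound the regret of arbitrary line learners. Earlier work of Levy and Duchi \cite{ld19} identifies geometries in which diagonally scaled gradient methods are optimal and others in which linear updates are not. Additive algorithms may be nonlinear and may use any number of directions. In Appendix \ref{app:concentration} we restate Theorem \ref{thm:matrix} as a fact about union bounds.

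\section{The Worst Geometry}\label{sec:worst}

One learner per coordinate, in a basis that diagonalizes a design, loses at most $\tilde O(\sqrt d)$ against the minimax regret. A better code first rounds the comparator to a net and then conveys the remainder through Gaussian noise.

\begin{Theorem}\label{thm:upper}
In every geometry, for large $T$,
\[
\Add_T\le13\,\kappa\sqrt T\le C\,d^{1/4}\sqrt{\sigma\sqrt T\cdot\Opt_T}.
\]
In particular, $\Add_T\le Cd^{1/4}\,\Opt_T$.
\end{Theorem}
\begin{proof}
Choose coordinates in which $V_0=I$, so that $|g|\le\sqrt d$ on $G$. Let $\ell=\E\|\gamma\|$ for a standard Gaussian vector $\gamma$. Against i.i.d. symmetric gradients, every algorithm has $\E\max_{u\in W}R_T(u)=\E\|S_T\|$. Using covariance $V_0$ and the central limit theorem, we get $\Opt_T\ge\ell\sqrt T/2$ for large $T$. Using $\pm g$ with $\|g\|=\sigma$, we get $\Opt_T\ge c\sigma\sqrt T$. It therefore suffices to show $\kappa^2\le C\sigma\ell\sqrt d$.

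Let $h=\sigma/\sqrt d$, and note that $\ell\ge c\max_{u\in W}|u|\ge ch$. Sudakov's inequality \cite{vershynin18} states that $W$ is covered by $\exp(C\ell^2/\delta^2)$ Euclidean balls of radius $\delta$. Take $\delta^2=\ell h$. Let $\pi$ be the uniform mixture of the Gaussians $\mathcal N(z,h^2I)$ over the centers $z$, and let $\rho_u=\mathcal N(u,h^2I)$. Keeping only the component nearest to $u$, we obtain
\[
\KL(\rho_u\|\pi)\le\frac{C\ell^2}{\delta^2}+\frac{\delta^2}{2h^2}\le\frac{C\ell}h .
\]
Moreover $\E_{\rho_u}\ip\theta g^2=\ip ug^2+h^2|g|^2\le2\sigma^2$. Hence $\kappa^2\le C\sigma^2\ell/h=C\sigma\ell\sqrt d$.
\end{proof}

The matrix problem exhibits a gap of only about $d^{1/8}$. To reach $d^{1/4}$ we replace the rank-one matrices by a random codebook. View $\R^d$ as the space of arrays with $m$ rows of length $b$, where $d=mb$. Let $G$ be the set of arrays whose rows have Euclidean norms summing to at most $1$. Draw $N$ independent uniform arrays $a_j\in\{\pm1\}^{m\times b}$ and put
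\[
u_j=a_j/\sqrt b,\qquad v_j=u_j/m .
\]
Let $W$ be the convex hull of the points $\pm u_j$ and the Euclidean unit ball. We call this a \emph{codebook geometry}. Each row of $u_j$ is a unit vector, so
\[
\sigma=1,\qquad |u_j|=\sqrt m,\qquad v_j\in G,\qquad \|v_j\|=\ip{u_j}{v_j}=1 .
\]
The set $G$ lies in the Euclidean unit ball and contains the standard basis vectors, so $V_0=I/d$ is a design.

\begin{Theorem}\label{thm:codebook}
For all integers $m\ge2$ and $1\le b\le m/\log m$, there is a codebook geometry of dimension $d=mb$ such that, for $T\ge Cd^4$,
\[
\Opt_T\le C\sqrt{mT/b}\qquad\text{and}\qquad\Add_T\ge c\sqrt{mT}.
\]
\end{Theorem}

In this geometry the displayed bound of Theorem \ref{thm:upper} is $O(\sqrt{mT})$, so it is sharp up to an absolute constant throughout this range of $m$ and $b$. The choice $b=\lfloor m/\log m\rfloor$ gives
\[
\Add_T\ge c\,(d/\log d)^{1/4}\,\Opt_T .
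\]

The reason for the gap is that the codebook is list-decodable. At any moment only a few codewords are unusually correlated with the sum of the gradients. An unrestricted algorithm can wait to see which ones they are. An additive algorithm must divide its budget among all of them in advance.

\begin{Lemma}\label{lem:opt}
Let $m\ge2$ and $A=\sqrt{8\log(40N)/b}$. With probability at least $3/4$ over the codebook, $\Opt_T\le C(A+\sqrt{\log d})\sqrt T$ for all $T\ge m^2$.
\end{Lemma}
\begin{proof}
Let $J(x)=\{j:|\ip{u_j}x|>A|x|\}$. By Lemma \ref{lem:list}, with probability at least $3/4$ every list $J(x)$ has fewer than $d$ elements. Assume that this holds.

We use the sequential Rademacher bound \cite{rst15}, which states that $\Opt_T\le2\sup\E\|M_T\|$. Here $M_t=\sum_{s\le t}\delta_sx_s$, the $\delta_s$ are independent uniform signs, and the supremum is over all choices of $x_s\in G$ as functions of $\delta_1,\dots,\delta_{s-1}$.

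Set $K=m^2$ and $Y_k=M_{\lfloor kT/K\rfloor}$ for $0\le k\le K$. For a given $j$, let $k$ be the last index with $j\notin J(Y_k)$. It exists because $J(0)$ is empty. Then $|\ip{u_j}{Y_k}|\le A|Y_k|$, and either $k=K$ or $j\in J(Y_{k+1})$. In the second case we split $Y_K=Y_k+(Y_{k+1}-Y_k)+(Y_K-Y_{k+1})$. Altogether,
\[
\|M_T\|\le(A+1)\max_k|Y_k|+\sqrt m\,\max_k|Y_{k+1}-Y_k|+\max_k\max_{j\in J(Y_k)}|\ip{u_j}{Y_K-Y_k}| ,
\]
where an empty maximum is $0$.

By Doob's inequality the first term has expectation at most $2(A+1)\sqrt T$. For the second, $\E|y+\delta_s x|^4\le|y|^4+6|y|^2+1$ whenever $|x|\le1$, so an increment over $n$ steps has fourth moment at most $3n^2$. As $n\le2T/K$, the second term has expectation at most $\sqrt m\,(12T^2/K)^{1/4}\le2\sqrt T$. The third is a maximum of at most $Kd$ variables. The list $J(Y_k)$ is known before the increment $Y_K-Y_k$ begins, and $|\ip{u_j}{x_s}|\le1$, so each variable is the absolute value of a sub-Gaussian variable with variance proxy $T$. The expectation of the third term is therefore at most $\sqrt{2T\log(2Kd)}$.
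\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:codebook}]
Take $N=\lceil Cde^{m/2}\rceil$, and fix a codebook satisfying both Lemma \ref{lem:opt} and Lemma \ref{lem:vc}. Since $b\le m$, we have $\log(40N)\le Cm$ and $\log d\le2\log m\le2m/b$. This gives the bound on $\Opt_T$.

For the lower bound, take $V=(V_0+v_jv_j^\top)/2$ and $x=\sqrt{m/8}\,v_j$, so that $x^\top V^{-1}x\le d$. Normalize $|\theta_i|=1$ and let $y=\ip{\theta_i}{a_j}$. Then $\ip{\theta_i}{v_j}^2=y^2/(md)$, and so
\[
\zeta_i=\frac14\cdot\frac{my^2}{m+y^2}\le\frac14\min(y^2,m).
\]
By Lemma \ref{lem:vc}, the average of $\sum_i\epsilon_ie^{\zeta_i}$ over $j$ is at most $3\epsilon$. Apply Theorem \ref{thm:adversary} with a minimizing $j$.
\end{proof}

The construction is inspired by Feldman and Xiao \cite{fx15}, who used a sparse incidence structure to separate the Littlestone dimension of a Boolean class from its one-way communication complexity. Here we need a real-valued separation that holds at long horizons and has the best possible dependence on the dimension.

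\section{Beyond Lines}\label{sec:beyond}

We might try to restore universality by adding stronger summands, in particular the matrix algorithms that Theorem \ref{thm:matrix} shows to be missing. Let learner $i$ choose a linear map $L_i$ from $\R^d$ to square matrices of any size, and dual exponents $p_i,q_i$ with $2\le q_i<\infty$. It runs a parameter-free algorithm on the gradients $L_ig_t$ and maps its predictions back by the adjoint $L_i^*$. We credit it with the guarantee
\[
B_i(U)=\epsilon_i+\|U\|_{p_i}Q_i\sqrt{q_i+\log\Big(1+\frac{\|U\|_{p_i}Q_i}{\epsilon_i}\Big)},\qquad Q_i^2=\sum_{t=1}^T\|L_ig_t\|_{q_i}^2 .
\]
Up to a constant, this is at least as strong as the bound of \cite{co18} for this norm. The choice $q_i=2$ covers gradient descent with any fixed preconditioner. Diagonal matrices cover the per-coordinate and $p$-norm bounds that are combined in \cite{cutkosky19}. Taking $q_i$ logarithmic in the matrix size gives the usual rates of Hedge and of matrix multiplicative weights. By (\ref{eqn:add}), the sum of these learners has the guarantee
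\[
B(u)=\inf\Big\{\sum_iB_i(U_i)\ :\ \sum_iL_i^*U_i=u\Big\}.
\]

\begin{Theorem}\label{thm:schatten}
For each $m\ge2$ there is a codebook geometry of dimension $d=m^2$ with the following property for every positive multiple $T$ of $2d$. We have $\Opt_T\le C\sqrt{T\log d}$, but for every finite family $(L_i,q_i,\epsilon_i)$ there are $u\in W$ and $g_1,\dots,g_T\in G$ with
\[
B(u)\ge c\,d^{1/4}\sqrt T .
\]
\end{Theorem}

The proof is in Appendix \ref{app:schatten}. Unlike our other lower bounds, this one concerns the guarantee and not the realized regret. Some such restriction is necessary, because an unspecified $d$-dimensional summand could itself be the minimax algorithm. Together with Theorem \ref{thm:upper}, it shows that this whole library has the same worst-case exponent as line learners alone.

\section{Conclusion}
The power of adding one-dimensional learners is governed by a static quantity, the cost of an unbiased code for the comparator. This makes the method polynomially suboptimal for matrices, and its worst-case price is $\tilde\Theta(d^{1/4})$. Two small gaps remain: a factor $\sqrt{\log\log d}$ in the characterization and a factor $(\log d)^{1/4}$ in the worst-case ratio. Our upper bounds also use very many learners and are not meant to be efficient. The lower bounds rely on directions being fixed in advance. They do not apply to learners that follow a changing direction, as in the optimistic reduction of \cite{cutkosky19}. It would be interesting to know how often directions must change before addition becomes universal.

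\appendix

\section{Union Bounds for Matrix Martingales}\label{app:concentration}

Let $G$ be the spectral unit ball in $\R^{n\times n}$. If $S_t$ is a martingale with increments in $G$, the matrix Azuma inequality \cite{tropp12} gives $\Pr(\|S_T\|_\infty\ge r)\le2ne^{-r^2/(8T)}$. A proof by a union bound would list bad events, each improbable because one fixed projection of $S_t$ is a martingale, and show that $\|S_T\|_\infty$ is small when none of them occurs. Such a proof cannot come close, whatever scalar inequalities it uses.

\begin{Theorem}
Let $n\ge2$ and $T\ge Cn^8$. Let $\theta_1,\theta_2,\dots$ be nonzero matrices and let $E_1,E_2,\dots\subset G^T$. Suppose that $\Pr(E_i)\le\delta_i$ under every finitely supported law on $G^T$ for which $\E[\ip{\theta_i}{g_t}\mid g_1,\dots,g_{t-1}]=0$ for all $t$. If $\sum_i\delta_i<1/180$, then some sequence outside $\bigcup_iE_i$ has $\|S_T\|_\infty\ge cn^{1/4}\sqrt T$.
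\end{Theorem}
\begin{proof}
The proof of the first assertion of Theorem \ref{thm:adversary} uses only two facts about the learners: $X_{T,i}\ge0$ and $\E[X_{T,i}D_{T,i}]\le\epsilon_i$. It does not use that there are finitely many of them. Under the probability measure with density $D_{T,i}$, the variables $\ip{\theta_i}{g_t}$ have conditional mean zero. So both facts hold when $X_{T,i}$ is the indicator of $E_i$ and $\epsilon_i=\delta_i$. Choosing $x$ and $V$ as in the proof of Theorem \ref{thm:matrix} gives a sequence with $\|S_T\|_\infty\ge cn^{1/4}\sqrt T$ and $\sum_iX_{T,i}\le180\sum_i\delta_i<1$.
\end{proof}

The same proof applies to nonnegative statistics in place of indicators and to integrals in place of sums, so it also covers the method of mixtures.

\section{Technical Lemmas}

Both Lemmas concern the random codebook of Section \ref{sec:worst}. The first bounds the size of the lists.

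\begin{Lemma}\label{lem:list}
Let $A=\sqrt{8\log(40N)/b}$. With probability at least $3/4$, for every $x\in\R^d$, fewer than $d$ indices $j$ satisfy $|\ip{u_j}x|>A|x|$.
\end{Lemma}
\begin{proof}
Fix $d$ distinct indices, a sign for each, and a unit vector $y$. By Hoeffding's inequality, the signed sum satisfies $\ip{\sum\pm a_j}y>d\sqrt{2\log(40N)}$ with probability at most $(40N)^{-d}$. There are at most $(2N)^d$ signed sums, and the unit sphere has a $1/2$-net of size at most $5^d$. So with probability at least $1-4^{-d}$, every signed sum of $d$ distinct codewords satisfies
\[
\Big|\sum\pm u_j\Big|\le2d\sqrt{2\log(40N)/b}=dA .
\]
If $d$ indices had $|\ip{u_j}x|>A|x|$, a suitable signed sum would have inner product greater than $dA|x|$ with $x$, which is impossible.
\end{proof}

The second shows that no direction is correlated with too many codewords.

\begin{Lemma}\label{lem:vc}
If $N\ge Cde^{m/2}$, then with probability at least $3/4$, every unit vector $\theta$ satisfies
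\[
\frac1N\sum_{j=1}^N\exp\Big(\frac14\min(\ip\theta{a_j}^2,m)\Big)\le3 .
\]
\end{Lemma}
\begin{proof}
Let $f_\theta(a)=\exp(\frac14\min(\ip\theta a^2,m))$. For a uniform sign array $a$ and an independent standard Gaussian scalar $\gamma$,
\[
\E f_\theta(a)\le\E e^{\gamma\ip\theta a/\sqrt2}\le\E e^{\gamma^2/4}=\sqrt2 .
\]
Halfspaces have VC dimension $d+1$. By the uniform law of large numbers for VC classes \cite{vershynin18}, with probability at least $3/4$ the empirical and true probabilities of every halfspace differ by at most $C_1\sqrt{d/N}$, for an absolute constant $C_1$. The function $f_\theta$ takes values in $[1,e^{m/4}]$, and for $1\le y<e^{m/4}$ the set $\{f_\theta>y\}$ is a union of two disjoint halfspaces. Integrating over $y$, the empirical mean of $f_\theta$ is at most $\sqrt2+2C_1e^{m/4}\sqrt{d/N}\le3$.
\end{proof}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

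\begin{proof}
The upper bound follows from Theorem \ref{thm:code}. For the lower bound, take an additive algorithm of cost $R\sqrt T$. We may assume $R\le14\kappa$. Put $p_i=\epsilon_i/\epsilon$ and normalize $\theta_i^\top V_0\theta_i=1$.

Once $T$ exceeds a threshold depending only on the geometry, Theorem \ref{thm:adversary} applies to every $V\in\V_0$ and every $x$ with $\|x\|=721R$. It shows that $\sum_ip_ie^{\zeta_i}>3$ for all such pairs. Let $\lambda\ge\sqrt8$ be chosen below, and set $r=721\lambda R$. Since $\zeta_i$ is quadratic in $x$, Jensen's inequality gives
\begin{equation}\label{eqn:jensen}
\sum_ip_ie^{\zeta_i/8}\ge3^{\lambda^2/8}\qquad\text{whenever }\|x\|=r\text{ and }V\in\V_0 .
\end{equation}

We now build a prior. For each $i$ and $1\le l\le L$, put mass $p_i/(4l(l+1))$ on each of the two points $\pm2^l\theta_i/(4\sqrt d)$. Put the remaining mass, which is at least $1/2$, on $0$. Call this prior $\pi$, and define
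\[
\Lambda(x,V)=\log\E_\pi\exp\big(\ip\theta x-\theta^\top V\theta\big).
\]
Suppose $\|x\|=r$, $V\in\V_0$ and $\zeta_i\ge1$. The function $a\mapsto a\ip{\theta_i}x-a^2\theta_i^\top V\theta_i$ has maximum $\zeta_i/4$ at a point $a_*$, and it is at least $3\zeta_i/16$ between $a_*/2$ and $a_*$. Because $1/2\le\theta_i^\top V\theta_i\le d$, we have $1/(2\sqrt d)\le|a_*|\le\sqrt{\zeta_i}$. So this interval contains a grid value $\pm2^l/(4\sqrt d)$ with $1\le l\le\log_2(4\sqrt{d\zeta_i})$. As $\zeta_i\le x^\top V^{-1}x$ is uniformly bounded, one finite $L$ suffices for all such $x$, $V$ and $i$. For this $l$ we have $4l(l+1)\le C\log^2(16d)\,e^{\zeta_i/16}$. Using (\ref{eqn:jensen}),
\[
e^{\Lambda(x,V)}\ge\frac c{\log^2(16d)}\sum_{i:\,\zeta_i\ge1}p_ie^{\zeta_i/8}\ge\frac{c\,(3^{\lambda^2/8}-2)}{\log^2(16d)} .
\]
We choose $\lambda=C\sqrt{\log\log(16d)}$ so that $\Lambda(x,V)\ge1$ whenever $\|x\|=r$.

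The function $\Lambda$ is convex in $x$ and $\Lambda(0,V)\le0$, so $\Lambda(x,V)\ge\|x\|/r$ for $\|x\|\ge r$. The atom at $0$ gives $\Lambda\ge-\log2$ everywhere. Hence
\[
\Lambda(x,V)\ge\|x\|/r-2\qquad\text{for all }x\in\R^d\text{ and }V\in\V_0 .
\]
Fix $u\in W$, and let $\rho$ range over the compact simplex of distributions on the support of $\pi$. The expression in braces on the left below is continuous and convex in $\rho$, and affine in $(x,V)\in\R^d\times\V_0$. Sion's minimax theorem and the Donsker--Varadhan formula give
\[
\min_\rho\sup_{x,V}\Big\{\ip{u/r-\E_\rho\theta}x+\E_\rho[\theta^\top V\theta]+\KL(\rho\|\pi)\Big\}=\sup_{x,V}\Big\{\frac{\ip ux}r-\Lambda(x,V)\Big\}\le2 .
\]
A minimizer $\rho$ must have mean $u/r$, since otherwise the supremum over $x$ is infinite. Taking $V=(V_0+gg^\top)/2$ then shows $\KL(\rho\|\pi)\le2$ and $\E_\rho\ip\theta g^2\le4$ for every $g\in G$. Multiplying all points by $r$ produces a $(2,2r)$-code. Therefore $\kappa\le2\sqrt2\,r\le CR\sqrt{\log\log(16d)}$.
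\end{proof}

\section{Proof of Theorem \ref{thm:schatten}}\label{app:schatten}

\begin{proof}
Take $b=m$ and $N=4(d+1)^{2m}$. Write $\hat\E$ for the average over $a\in\{a_1,\dots,a_N\}$, counted with multiplicity, and $\E$ for the average over uniform $a\in\{\pm1\}^d$. There are at most $(d+1)^m$ multilinear monomials of degree at most $m$, and they are orthonormal under $\E$. Their Gram matrix under $\hat\E$ has expected squared Euclidean distance at most $(d+1)^{2m}/N=1/4$ from the identity. So with probability at least $3/4$,
\begin{equation}\label{eqn:sos}
\hat\E f^2\le2\,\E f^2\qquad\text{for every real polynomial $f$ of degree at most $m$.}
\end{equation}
Fix a codebook satisfying (\ref{eqn:sos}) and Lemma \ref{lem:opt}. Here $A\le C\sqrt{\log d}$, which gives the bound on $\Opt_T$.

We first prove a moment inequality. Let $a(k)$ denote the $k$th entry of $a$. We claim that for even $r\le2m$, for $2\le q\le r$, and for complex square matrices $M_1,\dots,M_d$,
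\begin{equation}\label{eqn:moment}
\Big(\hat\E\Big\|\sum_ka(k)M_k\Big\|_q^r\Big)^{1/r}\le2\sqrt r\,\Big(\sum_k\|M_k\|_q^2\Big)^{1/2}.
\end{equation}
The Ball--Carlen--Lieb inequality \cite{bcl94} states that
\[
\Big(\tfrac12\|X+Y\|_r^r+\tfrac12\|X-Y\|_r^r\Big)^{2/r}\le\|X\|_r^2+(r-1)\|Y\|_r^2 .
\]
By induction and Minkowski's inequality it gives (\ref{eqn:moment}) for $q=r$, with $\E$ in place of $\hat\E$ and constant $\sqrt{r-1}$. The same holds for $q=2$, because a Euclidean space embeds isometrically in the Schatten $r$-class as the matrices with one nonzero column. Now let $M=\sum_ka(k)M_k$. Both $\|M\|_2^r=|M^{\otimes r/2}|^2$ and $\|M\|_r^r=|MM^*M\cdots|^2$, with $r/2$ factors, are sums of squares of real polynomials in $a$ of degree at most $r/2\le m$. So (\ref{eqn:sos}) yields (\ref{eqn:moment}) for $q\in\{2,r\}$. Complex interpolation between Schatten classes \cite{px03}, applied to the linear map $(M_k)_k\mapsto M$, gives the intermediate values of $q$.

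Next we turn moments into an exponential bound. We may discard learners with $L_i=0$. Let $e_1,\dots,e_d$ be the standard basis, and define
\[
Y_i(a)^2=\frac{\|L_ia\|_{q_i}^2}{\sum_k\|L_ie_k\|_{q_i}^2},\qquad F_i=\min(Y_i^2,m).
\]
For an integer $l\ge1$, let $r$ be the least even integer that is at least $\max(q_i,2l)$. If $r\le2m$, then (\ref{eqn:moment}) gives $\hat\E F_i^l\le(4r)^l$. If $r>2m$, the same bound holds because $F_i\le m$. Since $r\le2\max(q_i,l)$, for $c_0=1/(16e)$ we get
\[
\hat\E e^{c_0F_i}\le1+\sum_{l\ge1}\frac{(8c_0q_i)^l+(8c_0l)^l}{l!}\le e^{q_i}+1\le2e^{q_i}.
\]
Hence there is an index $j$ with
\begin{equation}\label{eqn:goodj}
\sum_i\epsilon_i\,e^{c_0F_i(a_j)-q_i}\le2\sum_i\epsilon_i .
\end{equation}

Let the gradient sequence consist of $T/2$ copies of $v_j$ and $T/(2d)$ copies of each $e_k$. Set $\lambda^2=c_0m/4$ and $z_i=\lambda\sqrt T\,\|L_iv_j\|_{q_i}/Q_i$. Since $v_j=a_j/\sqrt{md}$,
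\[
2z_i^2=4\lambda^2\,\frac{Y_i(a_j)^2}{m+Y_i(a_j)^2}\le c_0F_i(a_j).
\]
Consider any decomposition $u_j=\sum_iL_i^*U_i$, and let $y_i=\|U_i\|_{p_i}Q_i$. H\"older's inequality gives
\[
\lambda\sqrt T=\lambda\sqrt T\ip{u_j}{v_j}\le\sum_iy_iz_i .
\]
If $z_i^2\le q_i+\log(1+y_i/\epsilon_i)$, then $y_iz_i\le B_i(U_i)-\epsilon_i$. Otherwise $y_i\le\epsilon_ie^{z_i^2-q_i}$, and so $y_iz_i\le\epsilon_ie^{2z_i^2-q_i}$. Summing these bounds and using (\ref{eqn:goodj}),
\[
\lambda\sqrt T\le\sum_i\big(B_i(U_i)-\epsilon_i\big)+2\sum_i\epsilon_i\le2\sum_iB_i(U_i).
\]
Thus $B(u_j)\ge\lambda\sqrt T/2=c\,d^{1/4}\sqrt T$.
\end{proof}

\end{document}
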